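# An Approximation Scheme and Nearly Tight Memory Bounds for Adversarial Patrolling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an approximation scheme for adversarial patrolling on arbitrary graphs with arbitrary edge lengths and imperfect intrusion detection. For every fixed number $k$ of targets and fixed additive accuracy $\varepsilon$, it runs in time polynomial in the size of the graph and in the longest attack time $d_{\max}$. Previous general guarantees were at least exponential in $d_{\max}$. The main ingredient is a compression theorem: an optimal Defender can be imitated while tracking only $O(1/\varepsilon)$ deadlines per target. The resulting regular strategy uses $O\big(\frac k\varepsilon\log\frac{d_{\max}}\varepsilon\big)$ bits of memory. We prove that $\Omega(k/\varepsilon)$ bits are necessary, even when the memory is hidden from the Attacker. This determines the worst-case number of memory bits for near-optimal patrolling up to one logarithmic factor.

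## 1 Introduction

In a *patrolling game*, a Defender walks through a directed graph and tries to discover intrusions at designated vertices called targets. An intrusion at a target $\tau$ lasts $d(\tau)$ time units and costs $\alpha(\tau)$ unless it is detected. In the *adversarial* version, the Attacker knows the Defender's randomized strategy, watches the walk for as long as he likes, and then picks the moment and the target. The protection guaranteed by a strategy $\gamma$ is $\mathrm{Val}_G(\gamma)$, and the best possible protection is $\mathrm{Val}_G$. We call $\gamma$ *$\varepsilon$-optimal* if $\mathrm{Val}_G(\gamma)\ge \mathrm{Val}_G-\varepsilon\alpha_{\max}$, where $\alpha_{\max}$ is the largest cost.

Practical synthesis tools search among *regular* strategies, which are Markov chains on pairs consisting of a vertex and a memory element. Klaška et al. (2021) proved that regular strategies approach $\mathrm{Val}_G$, and optimized them by gradient ascent on graphs with long edges and imperfect detection. Their algorithm, Regstar, takes the memory size as input and does not guarantee near-optimality. They left open how much memory should be used.

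The general guarantees known to us, for both memory and running time, are at least exponential in the longest attack time $d_{\max}$. This parameter is large in applications. It reaches 300 in the Regstar benchmarks, and it grows whenever time is measured more finely. The exponential dependence has a natural explanation: up to $d_{\max}$ attacks with different deadlines may be in progress at a target, and the Defender owes each of them a certain detection probability. We show that almost all of this information can be discarded.

**Our contribution.** Let $k$ be the number of targets.

1. We prove that **memory polynomial in the attack time suffices**. There is always an $\varepsilon$-optimal regular strategy with $(d_{\max}/\varepsilon)^{O(k/\varepsilon)}$ memory elements per vertex. The bound does not depend on the number of vertices, and it holds even if the Attacker sees the memory.

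2. We compute such a strategy in time $(d_{\max}/\varepsilon)^{O(k/\varepsilon)}$ times a polynomial in the input size. With attack times in unary, this is an additive **polynomial-time approximation scheme for every fixed number of targets**. It extends to any number of targets, provided that only boundedly many can be visited during one attack. With all numbers in binary, it runs in singly exponential time.

3. We prove **nearly matching lower bounds**. Some graphs with $O(k)$ vertices require $2^{\Omega(k/\varepsilon)}$ memory elements. Some graphs with three targets require $\Omega(d_{\max})$ memory elements at constant accuracy. Both bounds hold for hidden memory with randomized updates.

To summarize, let $B(k,d,\varepsilon)$ be the worst-case number of memory bits needed for $\varepsilon$-optimality with at most $k$ targets and attack times at most $d$. For $k\ge5$, $\varepsilon\le10^{-6}$ and $d\ge k/\varepsilon$, we obtain
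$$
\Omega\Big(\frac k\varepsilon+\log d\Big)\;\le\;B(k,d,\varepsilon)\;\le\;O\Big(\frac k\varepsilon\,\log d\Big).
$$

## 2 Related Work

Adversarial patrolling has been approached by mathematical programming (Basilico et al., 2012), by restricting the topology (Agmon et al., 2008), and by local improvement of regular strategies (Kučera and Lamser, 2016; Klaška et al., 2018, 2021). Kůr et al. (2025) give a heuristic for choosing memory sizes. John et al. (2026) study patrols with memory in the form of lifted Markov chains.

The closest earlier result is due to Brázdil et al. (2015). For unit edge lengths and perfect detection, they compute an $\varepsilon$-optimal strategy in time $(d_{\max}|V|/\varepsilon)^{O(d_{\max}^2|V|^2)}$. In the model used here, the folding argument of Klaška et al. (2021) stores histories of length up to $d_{\max}|V|\lceil1/\varepsilon\rceil^{kd_{\max}}$. Deciding whether perfect protection is possible is PSPACE-complete (Ho and Ouaknine, 2015), and achieving accuracy $1/(2|V|)$ is NP-hard (Klaška et al., 2020). Both hardness results use an unbounded number of targets.

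We take from Brázdil et al. (2015) the idea of storing promised detection probabilities in memory and searching for a closed set of such promises. It is akin to the self-generating sets of Abreu et al. (1990) and to the fixed-point method of Bordais et al. (2022) for window specifications. Brázdil et al. keep a promise for every possible deadline. Our contribution is to show that $O(1/\varepsilon)$ adaptively chosen deadlines suffice.

Keeping a few checkpoints of a monotone quantity is reminiscent of sliding-window histograms (Datar et al., 2002; Braverman and Ostrovsky, 2007). Those summarize data already seen. Here the quantities are conditional expectations about the future, and every move revises them.

## 3 Patrolling Games

We use the model of Klaška et al. (2021), written in probabilistic notation.

**Patrolling graphs.** A patrolling graph $G=(V,T,E,\mathit{time},d,\alpha,\beta)$ consists of:

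- a finite directed graph $(V,E)$ in which every vertex has a successor;
- a positive integer traversal time $\mathit{time}(v,v')$ for each edge $v\to v'$;
- a non-empty set $T\subseteq V$ of $k$ targets;
- for each target $\tau$, a positive integer attack time $d(\tau)$, a cost $\alpha(\tau)>0$, and a probability $\beta(\tau)\in(0,1]$ that one visit detects an ongoing attack.

Put $q_\tau(v)=1-\beta(\tau)$ if $v=\tau$, and $q_\tau(v)=1$ otherwise. This is the probability that an attack at $\tau$ survives a visit to $v$.

### 3.1 Defender's strategy

A strategy $\gamma$ specifies an initial distribution and, for every finite path, a distribution of the next vertex. It generates a random walk $v_0,v_1,\dots$ with arrival times $t_0=0$ and $t_n=t_{n-1}+\mathit{time}(v_{n-1},v_n)$.

A *regular* strategy $\sigma$ is a Markov chain on the pairs $(v,m)$, $1\le m\le\mathrm{mem}(v)$, whose transitions follow edges of $G$. Vertices that $\sigma$ does not use may have $\mathrm{mem}(v)=0$. Together with an initial distribution, $\sigma$ induces a strategy in the above sense. Our bounds hold for every initial distribution.

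### 3.2 Attacker's strategy

The Attacker learns each edge at the moment the Defender enters it. For $n\ge1$, the $n$-th *observation* $v_0,\dots,v_n$ is therefore available at time $t_{n-1}$. Let $\mathcal F_n$ be the $\sigma$-field generated by $v_0,\dots,v_n$. An Attacker's strategy is a stopping time $\nu\ge1$, possibly infinite, together with a target determined by the $\nu$-th observation.

### 3.3 Evaluating Defender's strategy

For an integer deadline $j$, put
$$
W_n^\tau(j)=\prod_{i\ge n:\ t_i\le j}q_\tau(v_i),\qquad Y_n^\tau(j)=\mathbb E\big[W_n^\tau(j)\mid\mathcal F_n\big].
$$
The expected *damage* of attacking $\tau$ after the $n$-th observation is
$$
\Delta_n(\tau)=\alpha(\tau)\,Y_n^\tau\big(t_{n-1}+d(\tau)\big).
$$
Write $\Delta_n=\max_\tau\Delta_n(\tau)$ and define
$$
\mathrm{Loss}(\gamma)=\sup_\nu\mathbb E\big[\Delta_\nu\mathbf 1_{\nu<\infty}\big],\qquad \mathrm{Loss}_G=\inf_\gamma\mathrm{Loss}(\gamma).
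$$
Then $\mathrm{Val}_G(\gamma)=\alpha_{\max}-\mathrm{Loss}(\gamma)$ and $\mathrm{Val}_G=\alpha_{\max}-\mathrm{Loss}_G$.

For a state $x$ of a regular strategy $\sigma$, let $\mathrm{miss}_\tau(x,r)$ be the expectation of $W_0^\tau(r)$ when $\sigma$ starts in $x$. It equals $1$ for $r<0$. Regstar maximizes
$$
\mathrm{RVal}_G(\sigma)=\alpha_{\max}-\max\ \alpha(\tau)\,\mathrm{miss}_\tau\big((v',m'),\,d(\tau)-\mathit{time}(v,v')\big),
$$
where the maximum ranges over all targets and all transitions $(v,m)\to(v',m')$ of positive probability. This objective lets the Attacker see the memory. Each $\Delta_n(\tau)$ is an average of terms under the maximum, so $\mathrm{Val}_G(\sigma)\ge\mathrm{RVal}_G(\sigma)$. We prove the upper bounds for $\mathrm{RVal}_G$ and the lower bounds for $\mathrm{Val}_G$, so all results apply to both.

## 4 The Method

We first introduce a small family of memory elements, called contracts, whose correctness can be checked one move at a time. We then show that an optimal strategy can be compressed into contracts with little loss. Finally, we find suitable contracts by linear programming.

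### 4.1 Contracts

Fix an integer $N\ge2$ and let $\rho=1/(Nd_{\max})$. A *promise* is a pair $(r,p)$ with $r\in\{0,\dots,d_{\max}-1\}$ and $p\in\{0,\rho,2\rho,\dots,1\}$. It asserts that an attack with $r$ time units left will survive with probability at most $p$, counting the current visit.

A *contract* $C$ assigns to every target $\tau$ a set $C_\tau$ of at most $N$ promises. There are at most
$$
M=(2Nd_{\max}^2)^{kN}\tag{1}
$$
contracts. A promise also covers all later deadlines, so for every integer $r$ we put
$$
C_\tau[r]=\min\big(\{1\}\cup\{p:(r',p)\in C_\tau,\ r'\le r\}\big).
$$

Let $\ell\ge0$. A distribution $\mu$ on pairs $(v',C')$ is *$\ell$-valid* for $(v,C)$ if it satisfies two conditions.

- **Safety.** Every $(v',C')$ in the support of $\mu$ satisfies $v\to v'$ and
$$
\alpha(\tau)\,C'_\tau[d(\tau)-\mathit{time}(v,v')]\le\ell\qquad\text{for all }\tau\in T.
$$
- **Promise keeping.** For all $\tau\in T$ and $(r,p)\in C_\tau$,
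$$
q_\tau(v)\sum_{(v',C')}\mu(v',C')\,C'_\tau[r-\mathit{time}(v,v')]\le p.
$$

A set $X$ of pairs is *$\ell$-closed* if each of its elements has an $\ell$-valid distribution supported in $X$.

**Claim 1.** *Let $X$ be non-empty and $\ell$-closed. The regular strategy $\sigma$ with state set $X$ that follows these distributions satisfies $\mathrm{RVal}_G(\sigma)\ge\alpha_{\max}-\ell$.*

*Proof.* We show $\mathrm{miss}_\tau((v,C),r)\le C_\tau[r]$ by induction on $r$. This is trivial if $C_\tau[r]=1$, and in particular for $r<0$. Otherwise choose $(r',p)\in C_\tau$ with $r'\le r$ and $p=C_\tau[r]$. Then
$$
\mathrm{miss}_\tau((v,C),r)\le\mathrm{miss}_\tau((v,C),r')=q_\tau(v)\sum\mu(v',C')\,\mathrm{miss}_\tau\big((v',C'),r'-\mathit{time}(v,v')\big)\le p
$$
by the induction hypothesis and promise keeping. Safety now bounds every term in the definition of $\mathrm{RVal}_G(\sigma)$ by $\ell$. ∎

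### 4.2 Compressing an optimal strategy

**Theorem 1.** *For every patrolling graph $G$ and every $N\ge2$, there is a non-empty $\ell$-closed set with $\ell=\mathrm{Loss}_G+3\alpha_{\max}/N$.*

*Proof (sketch).* Run an optimal strategy and keep a list of deadlines for each target. Every move creates a potential attack with a new deadline. We record this deadline only if replacing it by the last recorded one would raise the attack's survival probability by more than $1/N$.

Each record thus witnesses a detection probability of more than $1/N$ between two consecutive recorded deadlines. These time intervals are disjoint. Consequently, the expected number of records made before the last recorded deadline expires is at most $N$, regardless of the attack time.

On unlikely histories the list can still grow long, and the Attacker may wait for such a history. We therefore cap the list at $N$ entries. A deleted deadline falls back on its predecessor, which raises its survival probability by some gap $g_i$. The gaps sum to at most $1$. We delete the $i$-th deadline with probability proportional to $1/g_i$, so each individual deadline loses at most $1/N^2$ in expectation per record.

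Skipping records, deleting deadlines, and rounding each cost at most $1/N$. The complete proof is in Appendix A. ∎

### 4.3 Synthesis algorithm

The construction behind Theorem 1 starts from an optimal strategy, which is unknown. Algorithm 1 needs only the existence of a closed set.

```
Algorithm 1: Strategy synthesis
Input: a patrolling graph G, an accuracy ε
N := ⌈4/ε⌉
for i = 0, 1, ..., N:
    ℓ := i·α_max / N
    X := all pairs (vertex, contract)
    while some x in X has no ℓ-valid distribution supported in X:
        remove x from X
    if X is non-empty:
        return ℓ and the strategy σ of Claim 1
```

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Algorithm 1 returns a regular strategy $\sigma$ with $(d_{\max}/\varepsilon)^{O(k/\varepsilon)}$ memory elements per vertex such that*
$$
\mathrm{Val}_G\ \ge\ \mathrm{RVal}_G(\sigma)\ \ge\ \alpha_{\max}-\ell\ \ge\ \mathrm{Val}_G-\varepsilon\alpha_{\max}.
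$$
*For rational input of binary size $\|G\|$, it runs in time $(d_{\max}/\varepsilon)^{O(k/\varepsilon)}\cdot\|G\|^{O(1)}$.*

*Proof.* The inner loop never removes an element of an $\ell$-closed set, and it ends with an $\ell$-closed set. So it succeeds exactly when a non-empty $\ell$-closed set exists.

Closedness is preserved when $\ell$ increases. At $\ell=\alpha_{\max}$, the pairs with the empty contract form a closed set. By Theorem 1, the first successful level therefore satisfies $\ell\le\mathrm{Loss}_G+4\alpha_{\max}/N$. Claim 1 and (1) give the stated value and memory bounds.

Safety only restricts the support of $\mu$, and promise keeping is linear in $\mu$. Each test is thus a linear program with at most $|V|M$ non-negative variables, at most $kN+1$ further constraints, and coefficients of polynomial size. Each level needs $O((|V|M)^2)$ tests. ∎

**Many targets.** When few targets are within reach during one attack, only the most expensive ones matter.

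**Corollary 3.** *Suppose we are given $\kappa$ such that no path of traversal time at most $d_{\max}$ contains more than $\kappa$ distinct targets. Then a regular $\sigma$ with $\mathrm{RVal}_G(\sigma)\ge\mathrm{Val}_G-\varepsilon\alpha_{\max}$ can be computed in time $(d_{\max}/\varepsilon)^{O(\kappa/\varepsilon^2)}\cdot\|G\|^{O(1)}$, for any number of targets.*

*Proof.* By Theorem 2, we may assume $k>\lceil\kappa/\varepsilon\rceil$. Keep the $\lceil\kappa/\varepsilon\rceil$ most expensive targets, and let $\alpha'$ be the lowest cost among them. After the first observation of any strategy, one of these targets is visited in time with probability at most $\varepsilon$. Hence $\mathrm{Loss}_G\ge(1-\varepsilon)\alpha'$, and every discarded target costs at most $\mathrm{Loss}_G+\varepsilon\alpha_{\max}$. Discarding targets cannot increase the optimal loss, so it suffices to run Algorithm 1 on the retained ones. ∎

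**Remote detection.** The proofs of Theorems 1 and 2 use only that $q_\tau$ maps $V$ into $[0,1]$. They therefore also apply when a target can be observed from several vertices with different detection probabilities.

## 5 Lower Bounds

We present two families of graphs. The first shows that the exponent $k/\varepsilon$ is correct up to a logarithmic factor. The second shows that dependence on the attack time cannot be removed from a bound in terms of $k$, $d_{\max}$ and $\varepsilon$.

### 5.1 Patrolling a ring

**Theorem 4.** *For every integer $c\ge1$ and every $0<\varepsilon\le10^{-6}$, there is a patrolling graph with $k=5c$ targets, $6c$ vertices, unit traversal times and $d_{\max}\le k/\varepsilon$, in which every $\varepsilon$-optimal regular strategy has $2^{\Omega(k/\varepsilon)}$ memory elements at some vertex.*

Let $H=4h+2$ be the largest number of this form, with integer $h$, such that $H\le1/(135000\,\varepsilon)$. Then $h\ge1$ and $h=\Theta(1/\varepsilon)$. Put $\theta=1/(50H)$ and $P=3c$.

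The graph is a ring of $c$ cells. Cell $i$ has vertices $u_i,x_i^+,x_i^0,x_i^-,y_i^+,y_i^-$ and unit edges
$$
u_i\to x_i^+,\,x_i^0,\,x_i^-;\qquad x_i^+\to y_i^+;\qquad x_i^-\to y_i^-;\qquad x_i^0\to y_i^+,\,y_i^-;\qquad y_i^\pm\to u_{i+1},
$$
where $u_{c+1}=u_1$. One round of the ring takes $P$ time units. The targets are as follows.

| target | $d$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $x_i^\pm$ | $4P+1$ | $2$ | $1$ |
| $x_i^0$ | $4P+1$ | $27$ | $2/3$ |
| $y_i^\pm$ | $HP+1$ | $e^{\theta(H-0.35)}$ | $1-e^{-2\theta}$ |

*Proof (sketch).* The $x$-targets force an almost fair, fresh choice between $x_i^+$ and $x_i^-$ once every four rounds. The $y$-targets force the expected numbers of visits to $y_i^+$ and $y_i^-$ to be nearly equal in every window of $H$ rounds. Comparing two adjacent windows shows that each random choice must be echoed, with constant correlation, $H$ rounds later. The memory must therefore carry information about $ch$ choices at once. The complete proof is in Appendix B. ∎

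Rounding the parameters to $O(\log(1/\varepsilon))$ bits changes all damages by much less than $\varepsilon$. Hence no algorithm that writes out an $\varepsilon$-optimal regular strategy explicitly can run in time polynomial in $1/\varepsilon$, even on six vertices. For small fixed $\varepsilon$, none can be polynomial in the number of targets.

### 5.2 Patrolling three targets

**Theorem 5.** *For every $w\ge2$, there is a patrolling graph with three targets, unit costs, perfect detection and $d_{\max}=19w+1$, in which every $\frac1{200}$-optimal regular strategy has at least $w$ memory elements at some vertex.*

The graph has a hub $u$, targets $\tau_1,\tau_2,\tau_3$, and vertices $x_j,y_j$ for $0\le j<w$. With $j^+=(j+1)\bmod w$, its edges are as follows.

| edge | $u\to x_j$ | $x_j\to\tau_1$ | $x_j\to y_j$ | $y_j\to\tau_2$ | $y_j\to\tau_3$ | $\tau_i\to u$ |
|---|---|---|---|---|---|---|
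| time | $10w$ | $w-j$ | $2j^++1$ | $2w+j-2j^+-1$ | $4w-j^+$ | $1$ |

The attack times are $d(\tau_1)=15w+2$, $d(\tau_2)=16w+1$ and $d(\tau_3)=19w+1$.

*Proof (sketch).* After the path $x_j,y_j,\tau_3,u$, a pending deadline at $\tau_1$ requires the next index to be at least $j^+$. A pending deadline at $\tau_2$ requires it to be at most $j^+$. The Defender must therefore count modulo $w$. The complete proof is in Appendix C. ∎

## 6 Conclusion

Near-optimal adversarial patrolling is governed by $O(1/\varepsilon)$ promises per target, however long the attacks last. For fixed $k$ and $\varepsilon$, this reduces the dependence of both memory and synthesis time on $d_{\max}$ from exponential to polynomial. Exponential dependence on $k/\varepsilon$ is unavoidable for explicitly represented regular strategies.

Algorithm 1 is a worst-case guarantee. Its exponent is too large for direct use, and we have not implemented it. Any closed set of contracts certifies a protection level, so generating contracts on demand may be a route to practical tools.

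Three questions remain open. The first is to close the logarithmic gap in the bounds on $B(k,d,\varepsilon)$. The second is whether $\Omega(k/\varepsilon)$ bits are needed under perfect detection. The third is whether, for fixed $k$ and $\varepsilon$, the running time can be polynomial in $|V|$ and $\log d_{\max}$.

## Appendix A: Proof of Theorem 1

We begin with a lemma used in all three appendices. Parts (a) and (b) adapt arguments of Brázdil et al. (2015) and Klaška et al. (2021).

**Lemma 6.**

*(a) For every strategy $\gamma$ and bounded stopping time $\nu\ge1$, we have $\mathbb E(\Delta_\nu-\mathrm{Loss}_G)^+\le\mathrm{Loss}(\gamma)-\mathrm{Loss}_G$.*

*(b) Some strategy satisfies $\Delta_n\le\mathrm{Loss}_G$ almost surely for all $n$.*

*(c) Under every strategy $\gamma$, with positive probability $\Delta_n\le\mathrm{Loss}(\gamma)$ holds for all $n$.*

*Proof.* (a) Given the $\nu$-th observation, the walk $v_{\nu-1},v_\nu,\dots$ is generated by some strategy. Against it, the Attacker can obtain at least $\mathrm{Loss}_G$, up to an arbitrarily small error. He can also attack immediately. Taking the better option gives $\mathrm{Loss}(\gamma)\ge\mathbb E\max(\Delta_\nu,\mathrm{Loss}_G)$.

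(b) Represent a strategy by the probabilities it gives to all finite paths. These vectors form a compact set in the product topology. The payoff of a fixed Attacker's strategy is a countable sum of non-negative continuous functions of the vector. Hence $\mathrm{Loss}$ is lower semicontinuous and attains its minimum. Apply (a) to a minimizer.

(c) Otherwise the first $n$ with $\Delta_n>\mathrm{Loss}(\gamma)$ is almost surely finite, and attacking there yields more than $\mathrm{Loss}(\gamma)$. ∎

Run a strategy from Lemma 6(b). We attach a random contract $C^n$ to each step $n$, treating the targets separately. Fix $\tau$ and omit it from the notation.

Let $D_n=t_{n-1}+d(\tau)$ be the deadline of an attack after the $n$-th observation. The sequence $D_n$ is strictly increasing, and $\alpha(\tau)Y_n(D_n)\le\mathrm{Loss}_G$. The function $Y_n(j)$ is non-increasing in $j$ and equals $1$ for $j<t_n$. Moreover,
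$$
Y_n(j)=q(v_n)\,\mathbb E[Y_{n+1}(j)\mid\mathcal F_n]\qquad\text{for }j\ge t_n.\tag{2}
$$

**Records.** Put $\lambda_0=-1$. Call step $n\ge1$ a *record* if
$$
Y_n(\lambda_{n-1})>Y_n(D_n)+1/N.
$$
Set $\lambda_n=D_n$ at a record, and $\lambda_n=\lambda_{n-1}$ otherwise. Then $\lambda_n$ is non-decreasing and $\mathcal F_n$-measurable, and
$$
\lambda_n\le D_n,\qquad Y_n(\lambda_n)\le Y_n(D_n)+1/N.\tag{3}
$$
At a record we have $Y_n(D_n)<1$, so $D_n\ge t_n$. Define
$$
I_n(j)=\mathbb E\big[\#\{m>n: m\text{ is a record and }t_m\le j\}\ \big|\ \mathcal F_n\big].
$$
This function is non-decreasing in $j$.

**Lemma 7.** *For all $n$, we have $I_n(\lambda_n)\le N$.*

*Proof.* Let $J=\lambda_n$. For $j\ge J$, put $R(j)=\prod_{i:\,J<t_i\le j}q(v_i)$. This is a non-increasing function with values in $[0,1]$.

If $m>n$ and $t_m\le J$, then $W_m(j)=W_m(J)R(j)$ for all $j\ge J$. Since $J\le\lambda_{m-1}\le\lambda_m$, it follows that
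$$
W_m(\lambda_{m-1})-W_m(\lambda_m)\le R(\lambda_{m-1})-R(\lambda_m).
$$
Let $A_m\in\mathcal F_m$ be the event that $m$ is a record and $t_m\le J$. On $A_m$, the conditional expectation of the left side given $\mathcal F_m$ exceeds $1/N$. The right side is always non-negative. Hence
$$
\tfrac1N\,\mathbb P(A_m\mid\mathcal F_n)\le\mathbb E[R(\lambda_{m-1})-R(\lambda_m)\mid\mathcal F_n].
$$
Summed over $m>n$, the right side telescopes to at most $1$. ∎

**Lists.** Put $K_0=\emptyset$, and obtain $K_n$ from $K_{n-1}$ as follows.

1. Remove all deadlines smaller than $t_n$.
2. If $n$ is a record, insert $D_n$.
3. If the list now has $N+1$ elements $j_1<\dots<j_{N+1}$, put $j_0=-1$ and
$$
g_i=Y_n(j_{i-1})-Y_n(j_i),\qquad i=1,\dots,N.
$$
If some $g_i$ is zero, delete the first such $j_i$. Otherwise delete one of $j_1,\dots,j_N$, choosing $j_i$ with probability proportional to $1/g_i$.

Deletions use fresh randomness and do not influence the walk. The gaps are non-negative and sum to at most $1$. If all are positive, the Cauchy–Schwarz inequality gives $\sum_i1/g_i\ge N^2$. In either case,
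$$
\mathbb P(j_i\text{ is deleted})\cdot g_i\le1/N^2\qquad\text{for }i=1,\dots,N.\tag{4}
$$
Step 3 occurs only at records and never deletes the newest deadline. Hence $\lambda_n\in K_n$ whenever $\lambda_n\ge t_n$.

**Contracts.** We have $|K_n|\le N$, and every $j\in K_n$ satisfies $0\le j-t_n\le d_{\max}-1$. Put
$$
U_n(j)=Y_n(j)+I_n(j)/N^2+\rho\,(j-t_n).
$$
For each $j\in K_n$, the contract $C^n$ contains the promise $(j-t_n,p)$, where $p$ is $\min(1,U_n(j))$ rounded up to a multiple of $\rho$.

Carry out this construction for all targets. Let $X$ be the set of pairs $(v_n,C^n)$, $n\ge0$, that occur with positive probability. For each pair in $X$, fix an outcome $\omega$ of the first $n$ steps, including deletions, that has positive probability and produces this pair. Let $\mu$ be the conditional law of $(v_{n+1},C^{n+1})$ given $\omega$. It is supported in $X$. We verify that it is $\ell$-valid.

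**Safety.** Since $D_n-t_n=d(\tau)-\mathit{time}(v_{n-1},v_n)$, it suffices to show that, for all $n\ge1$,
$$
C^n[D_n-t_n]\le Y_n(D_n)+3/N.
$$
If $\lambda_n<t_n$, then (3) gives $1\le Y_n(D_n)+1/N$, and we are done. Otherwise $\lambda_n\in K_n$, and (3) and Lemma 7 give
$$
C^n[D_n-t_n]\le U_n(\lambda_n)+\rho\le Y_n(D_n)+\frac1N+\frac N{N^2}+\rho\,d_{\max}=Y_n(D_n)+\frac3N.
$$

**Promise keeping.** Let $j\in K_n$ and $Z=C^{n+1}[j-t_{n+1}]$. Let $\chi$ be the indicator that $n+1$ is a record and $t_{n+1}\le j$. We claim that
$$
\mathbb E[Z\mid\omega,v_{n+1}]\le Y_{n+1}(j)+\frac{\chi+I_{n+1}(j)}{N^2}+\rho\,(j-t_n).\tag{5}
$$
If $j<t_{n+1}$, then $Z=1=Y_{n+1}(j)$ and (5) holds. For $j\ge t_{n+1}$, there are three cases.

- If $j$ stays in the list, then $Z\le U_{n+1}(j)+\rho$.
- If $j$ is deleted as $j_i$ with $i\ge2$, then $j_{i-1}$ stays. Hence $Z\le U_{n+1}(j_{i-1})+\rho\le U_{n+1}(j)+\rho+g_i$.
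- If $j$ is deleted as $j_1$, then $Z\le1=Y_{n+1}(j)+g_1\le U_{n+1}(j)+\rho+g_1$.

By (4), the expectation of $Z$ is at most $U_{n+1}(j)+\rho+\chi/N^2$. Since $t_{n+1}\ge t_n+1$, this proves (5).

The law of $v_{n+1}$ given $\omega$ equals its law given $\mathcal F_n$, and $\mathbb E[\chi+I_{n+1}(j)\mid\mathcal F_n]=I_n(j)$. Average (5), multiply by $q(v_n)\le1$, and apply (2). This gives
$$
q(v_n)\,\mathbb E[Z\mid\omega]\le U_n(j).
$$
The left side is also at most $1$, so the promise for $j$ is kept. Thus $X$ is $\ell$-closed, which proves Theorem 1. ∎

## Appendix B: Proof of Theorem 4

We use two standard consequences of Hoeffding's lemma. Let $Q$ be a sum of $n$ martingale differences, each conditionally confined to an interval of length $2$. Then $\mathbb Ee^{zQ}\le e^{z^2n/2}$ for every real $z$. Also, the maximum of $M'$ such sums has expectation at most $\sqrt{2n\ln M'}$.

Number the rounds $0,1,\dots$ from the first visit to $u_1$. Let $\xi_{i,s}\in\{1,0,-1\}$ and $\zeta_{i,s}\in\{1,-1\}$ record which $x$-vertex and which $y$-vertex of cell $i$ are visited in round $s$. We omit $i$ when it is fixed. The edges ensure that $\xi_s\zeta_s=|\xi_s|$.

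Put $S_s=\zeta_s+\dots+\zeta_{s+H-1}$. In rounds $s,\dots,s+H-1$, the target $y^\pm$ is visited $(H\pm S_s)/2$ times. An attack at $y^\pm$ that is exposed to exactly these rounds therefore has damage
$$
e^{-0.35\theta}\,\mathbb E\big[e^{\mp\theta S_s}\mid\text{observation}\big].\tag{6}
$$

Let $n=n(i,s)$ be the step at which $u_i$ is reached in round $s$. This is a bounded stopping time. The attack times give the following exposures.

- An attack at an $x$-target of cell $i$ after observation $n$ is exposed to exactly the rounds $s,\dots,s+3$.
- An attack at a $y$-target of cell $i$ after observation $n+1$ is exposed to exactly the rounds $s,\dots,s+H-1$. After observation $n+3$, it is exposed to exactly the rounds $s+1,\dots,s+H$.
- Every attack at an $x$-target is exposed to at least the first four rounds whose $x$-vertex in that cell is not yet in the observation. The same holds for $y$-targets and $y$-vertices, with $H$ rounds.

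**Step 1: $\mathrm{Loss}_G\le1$.** Start at $u_1$ and play independently in each cell. If $4\mid s$, choose $\xi_s=\pm1$ uniformly. Otherwise put $\xi_s=0$. Choose $\zeta_s$ with conditional mean
$$
\bar\zeta_s=\xi_s-\tfrac23\xi_{s-1}+\tfrac13\xi_{s-H}-\tfrac13\xi_{s-H-1},
$$
where terms with negative indices are zero. Since $H\equiv2\pmod4$, the four indices are distinct modulo $4$, so at most one term is non-zero. Thus $|\bar\zeta_s|\le1$, and $\bar\zeta_s=\xi_s$ when $4\mid s$, as the edges require.

Any four consecutive rounds contain one fair choice between $x^+$ and $x^-$, and three visits to $x^0$. So attacks at $x^\pm$ have damage at most $2\cdot\frac12=1$, and attacks at $x^0$ have damage at most $27\cdot3^{-3}=1$.

For an attack at $y^\pm$, let $s$ be the first round whose $y$-vertex in that cell is not in the observation. Summing the means gives
$$
\sum_{j=s}^{s+H-1}\bar\zeta_j=\xi_{s+H-1}+\tfrac13\sum_{j=s}^{s+H-2}\xi_j-\tfrac13\xi_{s-1}-\tfrac13\xi_{s-H-1}.
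$$
Among these variables, only $\xi_s$, $\xi_{s-1}$ and $\xi_{s-H-1}$ can have been revealed, and at most one of the three is non-zero. Hence the conditional mean of $S_s$ lies in $[-\frac13,\frac13]$.

The deviation of $S_s$ from this mean is a sum of one martingale difference per round. In a round $j$ with $4\mid j$, the difference is $\xi_j$ or $\xi_j/3$, or zero if $\xi_j$ is already revealed. In the other rounds, it is $\zeta_j-\bar\zeta_j$. Therefore (6) is at most
$$
\exp\big(-0.35\theta+\theta/3+\theta^2H/2\big)\le1,
$$
because $\theta H/2=0.01$. This proves $\mathrm{Loss}_G\le1$.

Now let $\sigma$ be any $\varepsilon$-optimal regular strategy, and put $\eta=\varepsilon\alpha_{\max}=27\varepsilon$. The choice of $H$ gives $\eta\le\theta/100\le1/30000$. By Lemma 6(a) and Step 1,
$$
\mathbb E(\Delta_\nu-1)^+\le\eta\qquad\text{for every bounded stopping time }\nu\ge1.\tag{7}
$$

**Step 2: the choices $\xi_s$ are unpredictable.** Let $s\ge1$, $n=n(i,s)$ and $\delta=(\Delta_n-1)^+$. Let $Z^\pm$ count the entries $\pm1$ among $\xi_s,\dots,\xi_{s+3}$, and put $Z=Z^++Z^-$. The attacks at $x^\pm$ and $x^0$ after observation $n$ give
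$$
\mathbb E[Z^\pm\mid\mathcal F_n]\ge\frac{1-\delta}2,\qquad\mathbb E[3^{Z-1}\mid\mathcal F_n]\le1+\delta.
$$
For $z\in\{0,\dots,4\}$, we have $3^{z-1}\ge1+\frac43(z-1)+\frac23\mathbf 1_{z\ne1}$. Consequently,
$$
1-\delta\le\mathbb E[Z\mid\mathcal F_n]\le1+\tfrac34\delta,\qquad\mathbb P(Z\ne1\mid\mathcal F_n)\le\tfrac72\delta,\qquad\big|\mathbb E[Z^+-Z^-\mid\mathcal F_n]\big|\le\tfrac74\delta.
$$
Taking expectations and using (7), we get
$$
\mathbb EZ\ge1-\eta,\qquad\mathbb P(Z\ne1)\le4\eta,\qquad\mathbb E\big|\mathbb E[Z^+-Z^-\mid\mathcal F_n]\big|\le2\eta.\tag{8}
$$

For $s\ge4$, let $\xi'=Z^+-Z^-$ if $\xi_{s-3}=\xi_{s-2}=\xi_{s-1}=0$, and let $\xi'=0$ otherwise. This condition is $\mathcal F_n$-measurable, and always $|\xi_s-\xi'|\le3$. If each of the blocks $s-3,\dots,s$ and $s,\dots,s+3$ has exactly one non-zero entry, then $\xi_s=\xi'$. So (8) yields
$$
\mathbb E\big|\mathbb E[\xi_s\mid\mathcal F_n]\big|\le3\cdot8\eta+2\eta=26\eta.\tag{9}
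$$

**Step 3: the choices are echoed.** Apply $e^z\ge1+z$ to (6), with both signs. This gives
$$
\big|\mathbb E[S_s\mid\mathcal F_{n+1}]\big|\le0.35+\frac{(\Delta_{n+1}-1)^+}\theta,\qquad
\big|\mathbb E[S_{s+1}\mid\mathcal F_{n+3}]\big|\le0.35+\frac{(\Delta_{n+3}-1)^+}\theta.
$$
The variable $\xi_s$ is $\mathcal F_{n+1}$-measurable, and $\zeta_{s+H}=\zeta_s+S_{s+1}-S_s$. By (7),
$$
\mathbb E[\xi_s\zeta_{s+H}]\ge\mathbb E|\xi_s|-2\big(0.35\,\mathbb E|\xi_s|+\eta/\theta\big)\ge0.3\,\mathbb E|\xi_s|-0.02.\tag{10}
$$

**Step 4: counting memory elements.** All sums below range over the $4ch$ pairs $(i,s)$ with $1\le i\le c$ and $4\le s\le4h+3$.

Let $\mathbf m$ be the memory element at $u_1$ at the start of round $4h+4$. For each possible value $m$, put $\varphi_{i,s}(m)=\mathbb E[\zeta_{i,s+H}\mid\mathbf m=m]\in[-1,1]$. Each $\xi_{i,s}$ is chosen before that moment, and each $\zeta_{i,s+H}$ after it. The Markov property, (10) and the first inequality in (8) give
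$$
\mathbb E\sum\xi_{i,s}\,\varphi_{i,s}(\mathbf m)=\mathbb E\sum\xi_{i,s}\,\zeta_{i,s+H}\ge ch\,\big(0.3(1-\eta)-0.08\big).
$$
For each fixed $m$, define
$$
Q_m=\sum\big(\xi_{i,s}-\mathbb E[\xi_{i,s}\mid\mathcal F_{n(i,s)}]\big)\,\varphi_{i,s}(m).
$$
In chronological order, this is a sum of $4ch$ martingale differences, each confined to an interval of length $2$. By (9),
$$
0.2\,ch\le ch\,(0.22-105\eta)\le\mathbb EQ_{\mathbf m}\le\mathbb E\max_mQ_m\le\sqrt{8ch\ln\mathrm{mem}(u_1)}.
$$
Hence $\ln\mathrm{mem}(u_1)\ge ch/200=\Omega(k/\varepsilon)$. ∎

## Appendix C: Proof of Theorem 5

A *round* is a trip from $u$ to a target, and its *route* is the index of the vertex $x_j$ it visits. A round takes at most $15w$ time units. All attack times are below $20w$. Hence an attack launched on an edge $u\to x_j$ can be detected only in the current round. An attack launched later in the round can be detected only in the current round or the next one.

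Suppose a round has route $j$ and ends in $\tau_3$, and the next round has route $j'$. Adding traversal times gives two facts.

- **(i)** For an attack at $\tau_1$ launched on $x_j\to y_j$, a visit in the next round comes after $15w+2+j^+-j'$ time units. It is in time exactly when $j'\ge j^+$.
- **(ii)** For an attack at $\tau_2$ launched on $y_j\to\tau_3$, a visit in the next round comes after $16w+1+j'-j^+$ time units. It is in time exactly when $j'\le j^+$.

**The optimal loss is at most $2/3$.** Use the routes cyclically, and end each round in an independent, uniformly random target. Regard an edge into $u$ as part of the coming round.

If the attacked target can still end the current round, it is reached in time with probability at least $1/3$. Otherwise it ends the next round with probability $1/3$, and that visit is in time. For $\tau_1$ and $\tau_2$, this follows from (i) and (ii), because the edges $x_j\to\tau_1$ and $y_j\to\tau_2$ are shorter than $y_j\to\tau_3$. For $\tau_3$, the visit comes within $4w+1+15w$ time units.

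**The memory bound.** Let $\varepsilon=1/200$ and let $\sigma$ be $\varepsilon$-optimal. Call an observation *bad* if some attack after it has damage above $2/3+\varepsilon$. The *risk* of an observation is the conditional probability that it or a later observation is bad. By Lemma 6(c) and Lévy's zero–one law, some observation of positive probability ends in a vertex $x_j$ and has risk at most $8^{-w}\varepsilon$.

If an observation ending in some $x_j$ is not bad, then each target ends that round with conditional probability at least $1/3-\varepsilon$, and hence at most $1/3+2\varepsilon$.

Let $o$ end in $x_j$ and have risk at most $\varepsilon/8$. The extensions $o_1=o\,y_j$ and $o_2=o\,y_j\tau_3$ have conditional probability at least $1/4$. They therefore have risk at most $\varepsilon$ and are not bad. Let $j'$ be the next route. By (ii), the attack at $\tau_2$ after $o_2$ gives
$$
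\tfrac13-\varepsilon\le\big(\tfrac13+2\varepsilon\big)\big(1-\mathbb P(j'>j^+\mid o_2)\big)+\varepsilon.
$$
The last term accounts for the observation ending in $x_{j'}$ being bad. Thus $\mathbb P(j'>j^+\mid o_2)\le12\varepsilon$.

The same calculation, using (i) and the attack at $\tau_1$ after $o_1$, gives $\mathbb P(o_2\text{ and }j'<j^+\mid o_1)\le12\varepsilon$. Hence $\mathbb P(j'<j^+\mid o_2)\le48\varepsilon$, and
$$
\mathbb P(j'=j^+\mid o_2)\ge1-60\varepsilon>\tfrac12.
$$

This probability is an average over the memory elements of $u$. So one of them moves to $x_{j^+}$ with probability greater than $1/2$. Moreover, the risk of $o_2\,u\,x_{j^+}$ is at most eight times the risk of $o$. We can therefore apply the argument $w$ times, obtaining such a memory element for every route. No memory element chooses two different routes with probability greater than $1/2$ each, so $\mathrm{mem}(u)\ge w$. ∎
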